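\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.3em}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title[Short Messages under a Canonical Shuffle Budget]{Short Messages under a Canonical Shuffle Budget:\\
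Minimax Rates, a Spectral Lower Bound, and Multiscale Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider frequency estimation from $n$ shuffled messages when the inputs are i.i.d.\ on $d$
symbols and every user applies the same fixed channel, with at most $k\le\sqrt d$ outputs and
pairwise $\chi^2$-budget $C$.  The minimax squared error is shown to be
$\min\{1,\,1/k+(nC)^{-1/2}+1/n\}$ up to factors polylogarithmic in $n$ and $d$.  We determine it up
to constants when it is polynomially larger than $(\log d)/n$.
With unrestricted outputs, Shvets showed that equalizing the Fisher eigenvalues at the uniform point
costs nothing for the Fisher criterion.  We prove that with short messages it can cost a power of
$n$ in minimax risk.  Every channel whose nonzero Fisher eigenvalues lie in one interval of length
$(nk)^{-1/2}$ has risk $\Omega((nk)^{-2/5})$, whatever the budget and the estimator.  For
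$d\ge(nk)^9$ this extra term is sharp up to logarithms.  For example, when $k=C=n$ and $d=n^{27}$,
the best risk with one such interval is $n^{-4/5+o(1)}$, the optimum is $n^{-1+o(1)}$, and
$\Theta(\log\log n)$ intervals are necessary and sufficient to come within a polylogarithmic factor
of the optimum.  The lower bound passes an Assouad cube through a polynomial of the Fisher operator.
The upper bounds mix random subset channels of different densities.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ users draw inputs independently from an unknown law $\theta$ on $[d]$.  Each passes
the input through a channel $W$, and a shuffler releases the histogram of the outputs.
Shvets \cite{Shvets} studies the estimation of $\theta$ in squared $\ell_2$ loss under the budget
\[
\chi_\ast(W):=\max_{x\ne x'}\chi^2\bigl(W(\cdot\mid x')\,\|\,W(\cdot\mid x)\bigr)\le C,
\]
which controls the canonical neighboring shuffle experiment.  That paper proves a lower bound of
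order $\min\{1/d,\,d/(nC)\}$.  It also shows that averaging a channel over input permutations makes
its Fisher eigenvalues equal, without harming the budget or the uniform-point Fisher criterion.  At
low budget the equivariant optimum is one randomized-response orbit together with a null symbol.
The sequel \cite{ShvetsRenyi} treats all budgets.

These optimal channels have at least $d$ outputs, and symmetrization multiplies the number of
outputs by $d!$.  The discussion in \cite{Shvets} asks for analogous orbit classifications under
bounded message length.  Anonymity makes this constraint severe.  The analyst does not know who sent
a message, so any user-specific seed or group index must be written into the message and counted in
its length.

We study channels with at most $k\le\sqrt d$ outputs, so that a message has at most half as many
bits as an input.  Such a channel has fewer than $k$ nonzero Fisher eigenvalues.  The natural
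extension of \cite{Shvets} would keep these eigenvalues equal, for instance by hashing the input and
then applying randomized response.  We show that every design of this kind can be polynomially
suboptimal, find the exact exponent of the loss, and construct channels that avoid it.

The reason is a conflict between two kinds of error.  If the common eigenvalue is small, sampling
noise hides many light inputs.  If it is large, a diffuse mixture of other inputs can exactly imitate
the output law of a few heavy ones.  A good channel needs large eigenvalues for the light inputs and
small eigenvalues for the heavy ones.

To state the results, write
\[
L:=\log d,\qquad \rho:=\frac Lk+\sqrt{\frac{L}{nC}} .
\]
Let $R^\star$ be the minimax risk over channels with at most $k$ outputs and budget $C$.  Let
$R^\star_r$ be the same quantity for channels with at most $r$ \emph{scales}, meaning that $r$
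intervals of length $(nk)^{-1/2}$ cover the nonzero Fisher eigenvalues.  The eigenvalues are
normalized to lie in $[0,1]$; see Section~\ref{sec:model}.  All results assume $d\ge k^2$.

\subsection*{I. Lower bounds}

\smallskip\noindent
\textbf{(A) Filtered Assouad bound} (Theorem~\ref{thm:filter}).
Each real polynomial $f$ with $f(0)=1$ gives a lower bound on the risk of an arbitrary estimator.
The bound depends only on the coefficients of $f$ and its values on the Fisher spectrum.

\smallskip\noindent
\textbf{(B) The cost of few scales} (Theorem~\ref{thm:scales}).
At every budget, including $C=\infty$,
\[
R_r^\star\gtrsim(nk)^{-a_r},\qquad a_r:=\frac{3^r-1}{2\cdot3^r-1}.
\]
The same bound holds for channels equivariant under a group with at most $r$ orbits on ordered
pairs of outputs.

\subsection*{II. Mechanism design}

\smallskip\noindent
\textbf{(C) The minimax rate} (Theorem~\ref{thm:rate}).
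We have
\[
\min\{1,\rho+1/n\}\lesssim R^\star\lesssim(\log n)^2(\rho+L/n).
\]
If $(L/n)^{1-\gamma}\le\rho\le1$ for a fixed $\gamma\in(0,1)$, then $R^\star$ is of order $\rho$.

\smallskip\noindent
\textbf{(D) The exponent $2/5$ is sharp} (Theorem~\ref{thm:rrate}).
For $d\ge(nk)^9$, up to factors polylogarithmic in $d$,
\[
R_1^\star\approx\min\Bigl\{1,\ \frac1k+\frac1{\sqrt{nC}}+\frac1n+\frac1{(nk)^{2/5}}\Bigr\}.
\]

\smallskip\noindent
\textbf{(E) Separations} (Corollaries~\ref{cor:length} and~\ref{cor:loglog}).
Let $d=n^{27}$ and $C=n$.  Risk $n^{-1+o(1)}$ is attainable with $\log_2 n$-bit messages, while
one-scale channels need $(\frac32-o(1))\log_2n$ bits.  With $k=n$ outputs, $\Theta(\log\log n)$
scales are necessary and sufficient for risk $(\log n)^{O(1)}/n$.

\paragraph{Scope and limitations.}
The channel is fixed before $\theta$ is chosen, and there is no public randomness.  Our channels are
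obtained by the probabilistic method, and we make no claim about the running time of the estimator.
For $r\ge2$ our upper and lower exponents for $R_r^\star$ differ.  As in \cite{Shvets}, the
constraint is the canonical budget; Remark~\ref{rem:ldp} transfers the rates to pure local
differential privacy (LDP) with $\varepsilon_0\ge\log3$.

\paragraph{Separation from prior work.}
The closest results are listed below.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.18}
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.30\textwidth}}
\hline
Work & Relevant result & Difference in setting\\
\hline
Shvets \cite{Shvets,ShvetsRenyi}
& Assouad bound, symmetrization and exact design under a $\chi_\ast$-budget.
& Outputs are unrestricted.  For $d\ge k^2$ the Assouad bound is at most $1/k^2$.\\
\hline
Acharya, Sun \cite{AS}
& A common channel with fewer than $d$ outputs has constant $\ell_1$ risk.  A projected estimator has
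$\ell_2^2$ risk $O(\sqrt{L/(n\varepsilon_0^2)})$ for $\varepsilon_0\le1$.
& The upper bounds use about $d$ outputs or user-dependent channels.\\
\hline
Chen, Kairouz, \"Ozg\"ur \cite{CKO}
& Optimal rates under joint privacy and communication constraints.
& Shared randomness or user-dependent channels.\\
\hline
Xiong et al.\ \cite{Xiong}
& A common channel with $O(s\log(d/s))$ outputs for nearly $s$-sparse laws when $\varepsilon_0\le1$.
& Their scheme for larger $\varepsilon_0$ uses a public random permutation.\\
\hline
\end{tabular}
\end{center}

\noindent
Optimizing \cite[Theorem~3.4]{Xiong} over the sparsity essentially gives the upper bound in (C) for
bounded $C$.  The new part of (C) is the upper bound for growing $C$, which is the regime that
amplification by shuffling makes useful.  The lower bound in (C) combines standard arguments.  We know
of no earlier counterpart of (A), (B), (D) or (E).

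\paragraph{Relation to compressed sensing.}
Guruswami, Manohar and Mosheiff \cite{GMM} showed that kernels of random sparse matrices contain
nearly sparse vectors.  Result (B) exploits a related effect for arbitrary channels with clustered
spectra.  Our use of $\log\log$ many densities follows the spirit of the Euclidean sections of
Guruswami, Lee and Razborov \cite{GLR}; here we must also control sampling noise.  The second
inequality in Lemma~\ref{lem:array}(ii) is a form of the $\ell_1$ restricted isometry of
\cite{BGIKS}.  The estimator is a minimum-distance estimator in the manner of Yatracos
\cite{Yatracos}, and the null symbol used for $C<1$ is the thinning device of \cite{Shvets}.

\section{Model and notation}\label{sec:model}

Throughout, $n,k\ge2$, $d\ge k^2$ and $C\in(0,\infty]$.  Logarithms are natural unless a base is
shown.  The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.  We write $\Delta_d$ for
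the probability simplex, $T_d=\one^\perp$ for its tangent space, and $P_T$ for the orthogonal
projection onto $T_d$.

A channel is a stochastic $d\times|\mathcal Y|$ matrix $W$ with rows $W_x=W(\cdot\mid x)$, and we
always require $|\mathcal Y|\le k$.  Let $\mu=d^{-1}\sum_xW_x$, and delete outputs with $\mu(y)=0$.
The analyst sees the histogram $N$ of $n$ independent samples from $q_\theta=W^\top\theta$.  Put
\[
R(W):=\inf_{\widehat\theta}\sup_{\theta\in\Delta_d}\E_\theta\|\widehat\theta(N)-\theta\|_2^2,
\qquad
R^\star:=\inf_{W:\ \chi_\ast(W)\le C}R(W).
\]
The constant estimator $\one/d$ shows that $R(W)\le1$.

\subsection*{Fisher spectrum}

Define
\[
F:=\frac1d\,W\diag(\mu)^{-1}W^\top .
\]
This matrix is symmetric, positive semidefinite and doubly stochastic, and its rank is at most $k$.
In particular it preserves $T_d$ and does not increase $\ell_1$ norms.  The Fisher information at
the uniform point is $nd\,P_TFP_T$, since
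\begin{equation}\label{eq:fisher}
\sum_y\frac{(W^\top v)_y^2}{\mu(y)}=d\,v^\top Fv .
\end{equation}
The \emph{Fisher eigenvalues} of $W$ are the eigenvalues of $F$ on $T_d$.  We list the nonzero ones,
with multiplicity, as $\tau_1,\tau_2,\ldots\in(0,1]$.  There are fewer than $k$ of them.

\begin{definition}
A channel has \emph{at most $r$ scales} if its nonzero Fisher eigenvalues lie in a union of $r$
intervals of length $(nk)^{-1/2}$.  The infimum of $R(W)$ over such channels with
$\chi_\ast(W)\le C$ is denoted by $R_r^\star$.
\end{definition}

\begin{example}[Hashed augmented randomized response]\label{ex:hash}
Let $g_1,\dots,g_D:[d]\to[b]$ be uniform and pairwise independent when the input is uniform.
Coordinates of a Reed--Solomon code of dimension at least two have this property.  With probability
$1-p$ the user sends a null symbol.  Otherwise the user picks $i\in[D]$ uniformly and sends $i$
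together with a $b$-ary randomized response to $g_i(x)$ with likelihood ratio $\lambda$.  On $T_d$,
\[
F=\frac pD\Bigl(\frac{\lambda-1}{\lambda+b-1}\Bigr)^2\sum_{i=1}^D\Pi_i ,
\]
where $\Pi_i$ is conditional expectation given $g_i$.  These projections are mutually orthogonal on
$T_d$.  The channel therefore has at most one scale, for all $p,D,b,\lambda$.
\end{example}

\subsection*{Standard tools}

Bernstein's inequality is used in the following form.  If $X$ is a sum of independent centered
variables bounded by $b$ in absolute value, with total variance at most $\sigma^2$, then
\begin{equation}\label{eq:bernstein}
\PP\bigl(|X|>\sqrt{2\sigma^2t}+bt\bigr)\le2e^{-t}\qquad(t>0).
\end{equation}
For this and for Rademacher symmetrization and contraction, see \cite{BLM}.  We also use the
Garnaev--Gluskin theorem \cite{GG,FPRU}: for $k<d$, every subspace of $\R^d$ of codimension at most
$k$ contains a vector $v$ with
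\begin{equation}\label{eq:GG}
\|v\|_1=2,\qquad \|v\|_2^2\gtrsim\min\{1,\log(ed/k)/k\}.
\end{equation}

\section{Lower bounds for all channels}

We first record the baseline.  Part (i) adds \eqref{eq:GG} to the kernel argument of \cite{AS}.
Part (ii) is the usual Fano argument with sparse laws; compare \cite{AKLS}.

\begin{proposition}[Baseline]\label{prop:base}
Every channel with $\chi_\ast(W)\le C$ satisfies
\begin{enumerate}
\item $R(W)\gtrsim\min\{1,L/k\}$;
\item $R(W)\gtrsim\min\{1,\sqrt{L/(nC)}\}$;
\item $R(W)\gtrsim1/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $v\in\ker W^\top$ as in \eqref{eq:GG}.  The rows of $W$ sum to one, so $v\in T_d$.  Hence
the positive and negative parts of $v$ are probability vectors with the same output law.  This gives
$R(W)\ge\|v\|_2^2/4$, and $\log(d/k)\ge L/2$.

(ii) Assume $C<\infty$ and put $s=\lceil\sqrt{6nC/L}\rceil$.  If $s>k$ or $k<16$, the claim follows
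from (i).  Otherwise choose $s$ disjoint sets of inputs, each of size
$\ell=\lfloor d/s\rfloor\ge\max\{16,d^{1/3}\}$.  Draw $U_i$ uniformly from the $i$th set,
independently, and let $\theta=s^{-1}\sum_ie_{U_i}$ and $\bar q=\E q_\theta$.  Since $\bar q$ is a
mixture of rows, convexity gives $\chi^2(W_x\|\bar q)\le C$ for every $x$.  By independence,
\[
\E\chi^2(q_\theta\|\bar q)
=\frac1{s^2}\sum_i\sum_y\frac{\operatorname{Var}W_{U_i}(y)}{\bar q(y)}
\le\frac1{s^2}\sum_i\E\chi^2(W_{U_i}\|\bar q)\le\frac Cs .
\]
Thus $\sum_iI(U_i;N)\le I(U_1,\dots,U_s;N)\le nC/s$.  Guess $U_i$ by maximizing $\widehat\theta$ over
the $i$th set.  By Fano's inequality the error probability, averaged over $i$, is at least
$1-(nC/s^2+\log2)/\log\ell\ge1/4$.  Each error contributes at least $1/(2s^2)$ to the loss.  Hence
$R(W)\ge1/(8s)$.

(iii) This is the two-point bound for a Bernoulli mean, which holds even if the inputs are observed.
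\end{proof}

\section{A spectral lower bound}

The Assouad cube in \cite{Shvets} has edges proportional to $e_x-e_{x'}$.  We apply a polynomial
$f(F)$ to such edges.  If $f(0)=1$, their component in $\ker F$ is unchanged, so they stay long.  The
roots of $f$ can then be placed to remove most of what the channel sees.

\begin{theorem}[Filtered Assouad bound]\label{thm:filter}
Let $W$ be any channel and $f$ a real polynomial with $f(0)=1$.  Let $\Lambda$ be the sum of the
absolute values of the coefficients of $f$, and let $\mathcal E=\sum_i\tau_if(\tau_i)^2$.  Then
\[
R(W)\gtrsim\min\Bigl\{\frac1{\Lambda^2},\ \frac1{\Lambda\sqrt{n\mathcal E}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Note that $\Lambda\ge1$.  With the convention $1/0=\infty$, set
\[
\delta=\min\Bigl\{\frac1{4\Lambda},\frac1{16\sqrt{n\mathcal E}}\Bigr\},
\qquad s=\Bigl\lfloor\frac1{4\Lambda\delta}\Bigr\rfloor\ge1 .
\]
We must show $R(W)\gtrsim\delta/\Lambda$.  If $s>k/16$, then
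$\delta/\Lambda\le\delta\Lambda\le1/(4s)<4/k$, and Proposition~\ref{prop:base}(i) applies.  So assume
$s\le k/16$.

\smallskip\noindent\emph{The edges.}
Let $\Pi$ be the orthogonal projection onto the range of $F$, and let $G=P_Tf(F)Ff(F)P_T$.  Both
matrices are positive semidefinite.  Their traces are at most $k$ and exactly $\mathcal E$,
respectively.  By Markov's inequality, at least $d/2$ inputs $x$ satisfy
\[
\Pi_{xx}\le4k/d\quad\text{and}\quad G_{xx}\le4\mathcal E/d .
\]
Choose $2s$ distinct such inputs $x_1,x_1',\dots,x_s,x_s'$, and put $g_i=f(F)(e_{x_i}-e_{x_i'})$.
Then $g_i\in T_d$ and
\begin{equation}\label{eq:edges}
\|g_i\|_1\le2\Lambda,\qquad
d\,g_i^\top Fg_i\le2d\,(G_{x_ix_i}+G_{x_i'x_i'})\le16\mathcal E .
\end{equation}

For $c\in\R^s$ let $w=\sum_ic_i(e_{x_i}-e_{x_i'})$.  The principal submatrix of $\Pi$ on the chosen
inputs has trace at most $8sk/d\le1/2$.  Hence $w^\top\Pi w\le\|w\|_2^2/2$.  Also
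$(I-\Pi)f(F)=I-\Pi$, because $f(0)=1$.  Therefore
\begin{equation}\label{eq:sep}
\Bigl\|\sum_ic_ig_i\Bigr\|_2^2\ge\|(I-\Pi)w\|_2^2\ge\tfrac12\|w\|_2^2=\|c\|_2^2 .
\end{equation}

\smallskip\noindent\emph{The cube.}
For $\omega\in\{\pm1\}^s$ define, with $|g_i|$ taken coordinatewise,
\[
\theta^\omega=\delta\sum_{i=1}^s\bigl(|g_i|+\omega_ig_i\bigr)
+\Bigl(1-\delta\sum_{i=1}^s\|g_i\|_1\Bigr)\frac{\one}{d}.
\]
We have $\delta\sum_i\|g_i\|_1\le2\Lambda s\delta\le1/2$.  So $\theta^\omega\in\Delta_d$ and
$q_{\theta^\omega}\ge\mu/2$.  Adjacent vertices differ by $\pm2\delta g_i$.  By \eqref{eq:fisher} and
\eqref{eq:edges}, their output laws have $\chi^2$ divergence at most
$128\delta^2\mathcal E\le1/(2n)$.  By Pinsker's inequality, their histogram laws are within total
variation distance $1/2$.

Given $\widehat\theta$, let $\theta^{\widehat\omega}$ be a nearest vertex.  By \eqref{eq:sep},
\[
\|\widehat\theta-\theta^\omega\|_2^2\ge\tfrac14\|\theta^{\widehat\omega}-\theta^\omega\|_2^2
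\ge\delta^2\,\#\{i:\widehat\omega_i\ne\omega_i\}.
\]
Under the uniform prior on $\omega$, each coordinate is guessed wrongly with probability at least
$\frac12(1-\frac12)$.  Hence $R(W)\ge s\delta^2/4\ge\delta/(32\Lambda)$.
\end{proof}

\begin{theorem}[The cost of few scales]\label{thm:scales}
Let $r\ge1$.  Every channel with at most $r$ scales satisfies
\[
R(W)\gtrsim(nk)^{-a_r},\qquad a_r=\frac{3^r-1}{2\cdot3^r-1}.
\]
The implied constant does not depend on $r$, and no bound on $\chi_\ast(W)$ is needed.
\end{theorem}

\begin{proof}
Partition the nonzero Fisher eigenvalues into $r'\le r$ nonempty groups of diameter at most
$(nk)^{-1/2}$.  Order the groups by their maxima $t_1\ge\dots\ge t_{r'}$, and put $t_{r'+1}=0$.  For
$0\le j\le r'$ let
\[
f_j(t)=\prod_{i\le j}(1-t/t_i),\qquad \Lambda_j=\prod_{i\le j}(1+1/t_i).
\]
Then $\Lambda_j$ is the sum of the absolute coefficients of $f_j$.

Suppose $\tau$ belongs to group $i\le j$.  The $i$th factor of $f_j(\tau)$ is at most
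$(nk)^{-1/2}/t_i$ in absolute value, so $|f_j(\tau)|\le(nk)^{-1/2}\Lambda_j$.  If $\tau$ belongs to a
later group, then $\tau\le t_{j+1}$ and $|f_j(\tau)|\le1$.  Summing over fewer than $k$ eigenvalues
gives $n\mathcal E\le\Lambda_j^2+nk\,t_{j+1}$.  Theorem~\ref{thm:filter} yields
\begin{equation}\label{eq:jbound}
R(W)\gtrsim\min\Bigl\{\frac1{\Lambda_j^2},\ \frac1{\Lambda_j\sqrt{nk\,t_{j+1}}}\Bigr\}.
\end{equation}

Let $\sigma=(nk)^{1/(4\cdot3^r-2)}$.  Take the least $j$ with $t_{j+1}\le2/(\sigma\Lambda_j)^2$; it
exists because $t_{r'+1}=0$.  For $i<j$,
\[
\sigma\Lambda_{i+1}\le2\sigma\Lambda_i/t_{i+1}\le(\sigma\Lambda_i)^3 .
\]
Since $\Lambda_0=1$, we obtain $\Lambda_j\le\sigma^{3^r-1}$.  Now \eqref{eq:jbound} gives
\[
R(W)\gtrsim\min\bigl\{\sigma^{-2(3^r-1)},\ \sigma(nk)^{-1/2}\bigr\},
\]
and both terms equal $(nk)^{-a_r}$.
\end{proof}

In particular, each channel of Example~\ref{ex:hash} with at most $k$ outputs has risk
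$\Omega((nk)^{-2/5})$.  The theorem also limits how symmetric a good channel can be.

\begin{corollary}[Equivariant channels]\label{cor:group}
Let a group act on $[d]$ and on $\mathcal Y$ with $W(\pi y\mid\pi x)=W(y\mid x)$ for all its elements
$\pi$.  If it has at most $r$ orbits on $\mathcal Y\times\mathcal Y$, then $R(W)\gtrsim(nk)^{-a_r}$.
\end{corollary}

\begin{proof}
The matrix $d^{-1}\diag(\mu)^{-1/2}W^\top W\diag(\mu)^{-1/2}$ has the same nonzero eigenvalues as
$F$.  It commutes with the action, so all its powers are constant on the orbits in
$\mathcal Y\times\mathcal Y$.  Its minimal polynomial thus has degree at most $r$, and $W$ has at
most $r$ scales.
\end{proof}

\section{Multiscale subset channels}

Fix integers $J,K\ge1$ with $2JK+1\le k$ and a weight $p\in(0,1/J]$.  Write
\[
\alpha:=\frac LK,\qquad\beta:=\frac L{np}.
\]
For $u\in\R^d$, let $u_{(1)}\ge u_{(2)}\ge\cdots$ be the absolute values of its coordinates, with
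$u_{(i)}=0$ for $i>d$.

\begin{definition}[Multiscale channel]\label{def:channel}
A \emph{block of level} $\lambda\in\{1,2,\dots\}$ is given by a binary array $M_{yx}$, where
$y\in[K]\times\{\pm\}$ and $x\in[d]$, whose column means satisfy $\bar M_x\le1/\lambda$.  Its channel
$V$ and its $K\times d$ matrices $A$ and $B$ are
\begin{gather*}
V(y\mid x)=\frac1{2K}\Bigl(1+\frac\lambda2(M_{yx}-\bar M_x)\Bigr),\\
A_{ix}=M_{(i,+)x}-M_{(i,-)x},\qquad B=\frac\lambda KA .
\end{gather*}
Given blocks of levels $\lambda_1\ge\dots\ge\lambda_J$, the \emph{multiscale channel} outputs $(j,y)$
with probability $pV_j(y\mid x)$ and a null symbol with probability $1-Jp$.
\end{definition}

Each column of $M$ has at most $2K/\lambda$ ones.  Hence $\|Bu\|_1\le2\|u\|_1$ for all $u$.  Also
\begin{equation}\label{eq:range}
\frac1{4K}\le V(y\mid x)\le\frac{2+\lambda}{4K}.
\end{equation}
Centering does not increase the Euclidean norm, so
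\[
\chi^2(V_{x'}\|V_x)\le\frac{\lambda^2}{4K}\sum_y(M_{yx'}-M_{yx})^2\le\lambda .
\]
The divergence is additive over blocks, and therefore
\begin{equation}\label{eq:budget}
\chi_\ast(W)\le Jp\,\lambda_1 .
\end{equation}

We need one counting fact.  An arrangement of $K$ hyperplanes in $\R^m$ has at most
$\sum_{i\le m}2^i\binom Ki\le(2K+1)^m$ faces.  This follows by induction, since a new hyperplane
splits into three only the faces it crosses, and these correspond to faces of an arrangement in
dimension $m-1$.  As $2K+1\le d$, it follows, with $\sign0=0$, that
\begin{equation}\label{eq:count}
\#\{\sign(Bu):\ \operatorname{supp}u\subseteq S\}\le d^{\,m}\qquad\text{whenever }|S|=m .
\end{equation}

\begin{lemma}[Good blocks]\label{lem:array}
There are absolute constants $c_0\in(0,1/9]$ and $c_1$ with the following property.  Let
$\lambda\alpha\le c_0$, and let $M$ have independent Bernoulli$(1/(2\lambda))$ entries.  With
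probability at least $1/2$, all of the following hold.
\begin{enumerate}
\item $\bar M_x\le1/\lambda$ for every $x$.
\item Every $u\in\R^d$ satisfies
\[
\|Bu\|_1\ge\sqrt{\lambda/10}\,\Bigl(\sum_{i>\lambda}u_{(i)}^2\Bigr)^{1/2}
-c_1\sqrt{\lambda\alpha}\,\|u\|_1 .
\]
If $u$ has at most $\lambda$ nonzero coordinates, then $\|Bu\|_1\ge\|u\|_1/6$.
\item Let $1\le m\le d/2$ and $|S|=m$.  If $u$ is supported in $S$ and $w$ outside $S$, with
$\|w\|_1\le2$ and $\|w\|_\infty\le2/m$, then
\[
|\langle\sign(Bu),Bw\rangle|\le28\bigl(\sqrt{(m\wedge\lambda)\alpha}+\lambda\alpha\bigr).
\]
\end{enumerate}
\end{lemma}

We call a block \emph{good} if $\lambda\alpha\le c_0$ and (i)--(iii) hold.

\begin{proof}
The entries of $A$ are independent and symmetric, with values in $\{0,\pm1\}$.  Each is nonzero with
probability $\nu\in[1/(2\lambda),1/\lambda]$.

(i) A column sum of $M$ is binomial with mean $K/\lambda\ge9L$.  By the Chernoff bound, (i) fails
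with probability at most $d\,e^{-K/(3\lambda)}\le d^{-2}<1/8$.

(ii) Let $\psi(u)=\E\|Bu\|_1=\lambda\,\E|\sum_xA_{1x}u_x|$.  Let $\epsilon_i$ be independent random
signs.  Symmetrization, contraction and \eqref{eq:bernstein} give
\[
\E\sup_{\|u\|_1\le1}\bigl(\psi(u)-\|Bu\|_1\bigr)
\le\frac{2\lambda}K\,\E\max_x\Bigl|\sum_{i=1}^K\epsilon_iA_{ix}\Bigr|
\lesssim\sqrt{\lambda\alpha}+\lambda\alpha\le2\sqrt{\lambda\alpha}.
\]
The supremum is nonnegative.  By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{eq:uniform}
\|Bu\|_1\ge\psi(u)-c_1\sqrt{\lambda\alpha}\,\|u\|_1\qquad\text{for all }u,
\end{equation}
where $c_1$ does not depend on $c_0$.

The function $\psi$ is convex and even in each coordinate, so it is nondecreasing in each $|u_x|$.
Obtain $u'$ from $u$ by lowering the $\lambda$ largest absolute values to $u_{(\lambda)}$.  Then
$\|u'\|_\infty^2\le\|u'\|_2^2/\lambda$.  For $X=\sum_xA_{1x}u'_x$ we have
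\[
\E X^2=\nu\|u'\|_2^2,\qquad \E X^4\le(3\nu^2+\nu/\lambda)\|u'\|_2^4\le5(\E X^2)^2 .
\]
H\"older's inequality gives $\E|X|\ge(\E X^2/5)^{1/2}$.  Hence
$\psi(u)\ge\sqrt{\lambda/10}\,\|u'\|_2$, and \eqref{eq:uniform} yields the first claim.

Now let $u$ have at most $\lambda$ nonzero coordinates.  Keeping only the events on which exactly one
$A_{1x}$ in its support is nonzero gives
\[
\psi(u)\ge\lambda\nu(1-\nu)^{\lambda-1}\|u\|_1\ge\|u\|_1/(2e).
\]
The second claim follows once $c_0$ is so small that $c_1\sqrt{c_0}\le1/(2e)-1/6$.

(iii) Fix $S$, and condition on values of its columns that satisfy the bound in (i).  By
\eqref{eq:count} there are at most $d^m$ vectors $\phi=\sign(Bu)$.  Each has at most
$2K(m\wedge\lambda)/\lambda$ nonzero entries.  Fix one of them, a set $S'$ of size $m$ disjoint from
$S$, and signs $(\sigma_x)_{x\in S'}$.  The sum $\sum_{x\in S'}\sum_i\sigma_x\phi_iA_{ix}$ has
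independent centered terms bounded by $1$, with total variance at most
$2mK(m\wedge\lambda)/\lambda^2$.  Apply \eqref{eq:bernstein} with $t=7mL$ and multiply by
$\lambda/(Km)$.  There are at most $d^m\cdot d^m\cdot(2d)^m\le d^{4m}$ choices of
$(S,\phi,S',\sigma)$.  So, outside an event of probability $2\sum_{m\ge1}d^{-3m}<1/8$, property (i)
implies that for all $m,S,\phi,S'$,
\[
\frac1m\sum_{x\in S'}|(B^\top\phi)_x|\le\sqrt{28(m\wedge\lambda)\alpha}+7\lambda\alpha=:\eta .
\]
Take $S'$ to index the $m$ largest values of $|(B^\top\phi)_x|$ outside $S$.  All remaining values
outside $S$ are at most $\eta$.  Therefore
\[
|\langle\phi,Bw\rangle|\le m\eta\|w\|_\infty+\eta\|w\|_1\le4\eta .
\]
The three failure probabilities sum to less than $1/2$.
\end{proof}

\begin{lemma}[One scale per block]\label{lem:spectrum}
Assume $\lambda_1\alpha\le c_0$, $J\le\log_2k$ and $d\ge(nk)^9$.  Then good blocks can be chosen so
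that the multiscale channel has at most $J$ scales.
\end{lemma}

\begin{proof}
Draw the $J$ arrays independently as in Lemma~\ref{lem:array}.  They are all good with probability at
least $2^{-J}\ge1/k$.  Define $z_x\in\R^{2JK}$ by
\[
z_x(j,y)=\frac{\lambda_j}2\bigl(M^{(j)}_{yx}-\bar M^{(j)}_x\bigr).
\]
The vectors $z_x$ are i.i.d.\ and centered, and $\|z_x\|_2^2\le k^3$.  They lie in the space $H$ of
vectors with zero sum on each block.  Their covariance $\Sigma$ has range $H$, and acts on the $j$th
block of $H$ as the scalar $(2\lambda_j-1)/16$.

Put $\bar z=d^{-1}\sum_xz_x$, $\widehat\Sigma=d^{-1}\sum_xz_xz_x^\top$ and
$\epsilon=\frac18(nk)^{-1/2}$.  We have $\E\|\bar z\|_2^2\le k^3/d$ and, in the Frobenius norm,
$\E\|\widehat\Sigma-\Sigma\|_{\mathrm F}^2\le k^6/d$.  The probability that either norm exceeds
$\epsilon$ is at most $128nk^7/d<1/k$.  Fix good arrays for which neither does.

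On the nonnull outputs, $W_x=\frac p{2K}(\one+z_x)$ and $\mu=\frac p{2K}(\one+\bar z)$.  Write
$P_TFP_T=XX^\top$ with $X=d^{-1/2}P_TW\diag(\mu)^{-1/2}$.  Passing to $X^\top X$ shows that the
nonzero Fisher eigenvalues are those of
\[
\Gamma=\frac p{2K}\,U^{-1}(\widehat\Sigma-\bar z\bar z^\top)U^{-1},
\qquad U=\diag(\one+\bar z)^{1/2}.
\]
In operator norm, $\|\Gamma\|\le1$ and $\|U-I\|\le\epsilon$.  Hence
\[
\Bigl\|\Gamma-\frac p{2K}\Sigma\Bigr\|
\le\|\Gamma-U\Gamma U\|+\frac p{2K}\|\widehat\Sigma-\bar z\bar z^\top-\Sigma\|
\le3\epsilon+\epsilon .
\]
Moreover $\operatorname{rank}\Gamma\le\dim H=\operatorname{rank}\Sigma$.  By Weyl's inequality, each
nonzero eigenvalue of $\Gamma$ is within $4\epsilon=\frac12(nk)^{-1/2}$ of one of the $J$ numbers
$p(2\lambda_j-1)/(32K)$.
\end{proof}

\section{A minimum-distance estimator}

Sort the coordinates of the estimation error by size.  The next proposition shows that each block
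controls one window of ranks in this ordering.

\begin{proposition}[Rank windows]\label{prop:window}
For a multiscale channel with good blocks, there is an estimator $\widehat\theta\in\Delta_d$ with the
following property.  For every $\theta\in\Delta_d$, every $h\ge\alpha+\beta$ and each level
$\lambda=\lambda_j$, the error $v=\widehat\theta-\theta$ satisfies
\begin{align}
\E\sum_{\lambda\le i\le\lambda h/\beta}v_{(i)}^2&\lesssim h,\label{eq:upper-window}\\
\E\sum_{\lambda^2\alpha^2/h\le i\le\lambda}v_{(i)}^2&\lesssim h\log k.\label{eq:lower-window}
\end{align}
\end{proposition}

\begin{proof}
Define $Z_j\in\R^K$ by $Z_j(i)=\frac4{np}(N_{(j,i,+)}-N_{(j,i,-)})$, so that $\E Z_j=B_j\theta$.  Let
$\Phi_{j,m}$ be the set of vectors $\sign(B_ju)$ with $|\operatorname{supp}u|\le m$.  By
\eqref{eq:count}, $|\Phi_{j,m}|\le d^{2m}$.  Let $\widehat\theta$ minimize over $\Delta_d$ the function
\[
D(\vartheta)=\max_{j\le J}\ \max_{1\le m\le d/2}\ \max_{\phi\in\Phi_{j,m}}
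\frac{|\langle\phi,Z_j-B_j\vartheta\rangle|}{\sqrt{m\beta}+m\beta}.
\]

\smallskip\noindent\emph{Sampling noise.}
The variable $\frac{np}4\langle\phi,Z_j\rangle$ is a sum of $n$ independent terms in $\{0,\pm1\}$,
each nonzero with probability at most $p$.  Apply \eqref{eq:bernstein} with $b=2$ and exponent $tmL$.
A union bound gives
\[
\PP(D(\theta)>8t)\le2J\sum_{m\ge1}d^{(2-t)m}\le4d^{\,3-t}\qquad(t\ge3).
\]
Thus $\xi:=1+D(\theta)$ satisfies $\E\xi^2\lesssim1$.  We have $D(\widehat\theta)\le D(\theta)$ and
$\|B_jv\|_1\le2\|v\|_1\le4$.  So for every $\phi\in\Phi_{j,m}$,
\begin{equation}\label{eq:test}
|\langle\phi,B_jv\rangle|\le\min\bigl\{4,\ 2D(\theta)(\sqrt{m\beta}+m\beta)\bigr\}
\le4\xi\sqrt{m\beta}.
\end{equation}

\smallskip\noindent\emph{The basic inequality.}
Fix $j$ and $m\le d/2$.  Let $u$ keep the $m$ coordinates of $v$ that are largest in absolute value,
and let $w=v-u$.  Then $\|w\|_1\le2$ and $\|w\|_\infty\le2/m$.  With $\phi=\sign(B_ju)$,
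inequality \eqref{eq:test} and Lemma~\ref{lem:array}(iii) give
\begin{equation}\label{eq:basic}
\|B_ju\|_1=\langle\phi,B_jv\rangle-\langle\phi,B_jw\rangle
\lesssim\xi\sqrt{m\beta}+\sqrt{(m\wedge\lambda)\alpha}+\lambda\alpha .
\end{equation}

\smallskip\noindent\emph{Ranks up to $\lambda$.}
Note that $\lambda\le K\le d/2$.  For $m\le\lambda$, Lemma~\ref{lem:array}(ii) gives
$m\,v_{(m)}\le\|u\|_1\le6\|B_ju\|_1$.  By \eqref{eq:basic},
\begin{equation}\label{eq:rank}
v_{(m)}^2\lesssim\frac{\xi^2h}m+\frac{\lambda^2\alpha^2}{m^2}.
\end{equation}
Sum over $m$, using $\sum_{m\ge x}m^{-2}\le2/x$ for real $x>0$.  This proves \eqref{eq:lower-window}.

\smallskip\noindent\emph{Ranks from $\lambda$ on.}
Take $m=\lfloor\min\{\lambda h/\beta,d/2\}\rfloor\ge\lambda$.  Lemma~\ref{lem:array}(ii),
\eqref{eq:basic} and $\lambda\alpha\le1$ give
\[
\sum_{\lambda<i\le m}v_{(i)}^2\lesssim\xi^2m\beta/\lambda+\alpha\lesssim\xi^2h .
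\]
The rank $i=\lambda$ is covered by \eqref{eq:rank}, as $\alpha^2\le h$.  Since $v_{(i)}\le2/i$, the
ranks above $d/2$ contribute $O(1/d)$, and $1/d\le\alpha$.  This proves \eqref{eq:upper-window}.
\end{proof}

\section{Minimax rates and the price of a flat spectrum}

We now choose the levels so that the windows cover all relevant ranks.  Geometric spacing uses only
\eqref{eq:upper-window} and avoids its companion's logarithm.  Doubly exponential spacing uses both
windows and needs far fewer blocks.

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $d\ge k^2$.  For every integer $J\ge1$,
\[
\min\{1,\rho+1/n\}\lesssim R^\star\lesssim J^2\bigl(\rho+(L/n)^{J/(J+1)}\bigr).
\]
In particular, $R^\star\lesssim(\log n)^2(\rho+L/n)$.  If $0<\gamma<1$ and
$(L/n)^{1-\gamma}\le\rho\le1$, then $\rho\lesssim R^\star\lesssim\gamma^{-2}\rho$.
\end{theorem}

\begin{theorem}[Rate with $r$ scales]\label{thm:rrate}
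Let $d\ge(nk)^9$ and $1\le r\le\log_2k$, and put $b_r=(2^{r+1}-2)/(2^{r+2}-3)$.  Then
\[
\min\Bigl\{1,\ \rho+\frac1n+(nk)^{-a_r}\Bigr\}\lesssim R_r^\star
\lesssim r^2\log k\,\Bigl(\rho+\frac Ln+\Bigl(\frac{L^2}{nk}\Bigr)^{b_r}\Bigr).
\]
For $r=1$ the exponents agree: $a_1=b_1=2/5$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:rrate}]
The lower bounds follow from Proposition~\ref{prop:base} and Theorem~\ref{thm:scales}.  For the upper
bound of Theorem~\ref{thm:rrate}, set $J=r$.

The channel with one output has budget zero, no nonzero Fisher eigenvalue, and risk at most $1$.  We
may therefore assume $\rho\le1$, $L\le n$ and $k\ge4J$.  Take
\[
K=\Bigl\lfloor\frac{k-1}{2J}\Bigr\rfloor,\qquad p=\frac{\min\{1,C\}}J,\qquad
h_0=\frac{\alpha+\beta}{c_0}+\sqrt{\frac\beta{\max\{1,C\}}}.
\]
The square root equals $\sqrt{JL/(nC)}$, and
\begin{equation}\label{eq:params}
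\alpha\le8JL/k,\qquad\beta\le J(L/n+\rho^2),\qquad h_0\lesssim J(\rho+L/n).
\end{equation}

\smallskip\noindent\emph{The common scheme.}
In each case we choose a target $h\ge h_0$.  We may assume $h\le1$, since otherwise the one-output
channel has risk at most $h$.  We also choose real numbers $1/h=m_0\ge m_1\ge\dots\ge m_J$ with
$m_J\le1$, and set
\[
Q_j=\beta m_{j-1}/h,\qquad\lambda_j=\max\{1,\lfloor Q_j\rfloor\}\ge Q_j/2 .
\]
Since $Q_1=\beta/h^2$, the definition of $h_0$ gives
\[
\lambda_1\le\max\{1,C\},\qquad\lambda_1\alpha\le\max\{\alpha,\alpha\beta/h^2\}\le c_0 .
\]
So good blocks exist by Lemma~\ref{lem:array}, and $\chi_\ast(W)\le C$ by \eqref{eq:budget}.

Use Proposition~\ref{prop:window} with $2h$ in place of $h$.  Because $v_{(i)}\le2/i$, the ranks above
$m_0$ contribute at most $8h$ to the loss.  Every other rank lies in some interval $[m_j,m_{j-1}]$.
Its right endpoint satisfies $m_{j-1}\le2h\lambda_j/\beta$.

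\smallskip\noindent\emph{Geometric spacing.}
Take $h=h_0+\beta^{J/(J+1)}$ and $m_j=Q_j$.  Then $m_j=\beta^j/h^{j+1}$ is decreasing and $m_J\le1$.
Each rank in $[m_j,m_{j-1}]$ is at least $\lambda_j$, so \eqref{eq:upper-window} covers this
interval.  Hence $R(W)\lesssim Jh$.  By \eqref{eq:params} and $2J/(J+1)\ge1$,
\[
h\lesssim J\bigl(\rho+(L/n)^{J/(J+1)}\bigr).
\]
This proves the main bound of Theorem~\ref{thm:rate}.  The two special cases follow with
$J=\lceil\log n\rceil$ and $J=\lceil1/\gamma\rceil$.

\smallskip\noindent\emph{Doubly exponential spacing.}
Take $h=h_0+(\alpha\beta)^{b_J}$ and $m_j=Q_j^2\alpha^2/h$.  With $\zeta=\alpha\beta/h^2<1$, this
recursion reads $hm_j=(\zeta\,hm_{j-1})^2$.  Thus $hm_j=\zeta^{2^{j+1}-2}$, which is decreasing.  The
condition $m_J\le1$ is equivalent to
\[
(\alpha\beta)^{2^{J+1}-2}\le h^{2^{J+2}-3},
\]
and this holds by the choice of $h$.

Let $i\in[m_j,m_{j-1}]$ be a rank.  If $i\ge\lambda_j$, it is covered by \eqref{eq:upper-window}.  If
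$i<\lambda_j$, then $\lambda_j\ge2$, so $\lambda_j\le Q_j$ and $i\ge\lambda_j^2\alpha^2/(2h)$.  It is
then covered by \eqref{eq:lower-window}.  Hence $R(W)\lesssim Jh\log k$.

By \eqref{eq:params}, $\alpha\beta\lesssim J^2(L^2/(nk)+\rho^3)$.  Since $1/3\le b_J\le1/2$,
\[
h\lesssim J\bigl(\rho+L/n+(L^2/(nk))^{b_J}\bigr).
\]
Finally, Lemma~\ref{lem:spectrum} lets us choose the blocks so that $W$ has at most $r$ scales.  This
proves Theorem~\ref{thm:rrate}.
\end{proof}

\begin{corollary}[Message length]\label{cor:length}
Fix $0\le\gamma\le1$ and $0<\kappa\le2$.  Let $d=n^{27}$, $C=n^\gamma$ and $k=\lceil n^\kappa\rceil$.
As $n\to\infty$,
\[
R^\star=n^{-\min\{\kappa,\,(1+\gamma)/2\}+o(1)},\qquad
R_1^\star=n^{-\min\{\kappa,\,(1+\gamma)/2,\,2(1+\kappa)/5\}+o(1)}.
\]
The least $\kappa$ giving risk $(nC)^{-1/2}n^{o(1)}$ is thus $(1+\gamma)/2$ for general channels, and
$\max\{(1+\gamma)/2,\,(1+5\gamma)/4\}$ for one-scale channels.  These differ exactly when
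$\gamma>1/3$.
\end{corollary}

\begin{proof}
Here $d\ge(nk)^9$ and $L=27\log n$.  Substitute in Theorems~\ref{thm:rate} and~\ref{thm:rrate}.
\end{proof}

\begin{corollary}[Number of scales]\label{cor:loglog}
Let $k=C=n$ and $d=n^{27}$.  For $1\le r\le\log_2n$,
\[
n^{-1+1/(2\cdot3^r-1)}\lesssim R_r^\star\lesssim r^2(\log n)^2\,n^{-1+1/(2^{r+2}-3)} .
\]
As $n\to\infty$, risk $O((\log n\log\log n)^2/n)$ is attained with $\lceil\log_2\log n\rceil$ scales,
and risk $(\log n)^{O(1)}/n$ requires $(1-o(1))\log_3\log n$ scales.
\end{corollary}

\begin{proof}
The display is Theorem~\ref{thm:rrate}.  If $2^r\ge\log n$, then $n^{1/(2^{r+2}-3)}\le e$.
Conversely, if a channel with $r$ scales has risk $(\log n)^{O(1)}/n$, then Theorem~\ref{thm:scales}
gives $3^{-r}\log n=O(\log\log n)$.
\end{proof}

\begin{remark}[Pure local privacy]\label{rem:ldp}
Let $e^{\varepsilon_0}\ge3$.  By \eqref{eq:range}, the channels built for $C=e^{\varepsilon_0}-2$ are
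$\varepsilon_0$-LDP.  Conversely, every $\varepsilon_0$-LDP channel has
$\chi_\ast(W)\le e^{\varepsilon_0}$.  These two budgets differ by a factor of at most three.  Hence
Theorems~\ref{thm:rate} and~\ref{thm:rrate} also hold for the class of $\varepsilon_0$-LDP channels,
with $C=e^{\varepsilon_0}$ in the definition of $\rho$.
\end{remark}

\section{Discussion}

The results mark how far two parts of \cite{Shvets} extend when $k\le\sqrt d$.

The estimation lower bound improves from at most $1/d$ to $\min\{1,\rho+1/n\}$, and
Theorem~\ref{thm:rate} shows that no further improvement is possible beyond logarithmic factors.  The
budget and the message length enter this rate through separate terms.

The reduction to equal Fisher eigenvalues does not extend.  A flat spectrum adds the term
$(nk)^{-2/5}$, which no budget removes.  In the regime of Corollary~\ref{cor:loglog}, no bounded
number of scales attains the optimal exponent.  By Corollary~\ref{cor:group}, the same is true of
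equivariant families with a bounded number of orbits on output pairs.  Any orbit classification for
short messages must allow this number to grow.

Several questions are left open.  The first is the exponent for $r\ge2$ scales; for $r=2$ it lies
between $6/13$ and $8/17$.  The second is the exact logarithmic factor in $R^\star$ when $\rho$ is
near or below $L/n$.  The third is the effect of a bounded ratio between the nonzero Fisher
eigenvalues, a hypothesis that Theorem~\ref{thm:scales} does not cover.  It would also be useful to
treat $\sqrt d<k<d$ and to find explicit channels with fast decoders.

\end{document}
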